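\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\shat}{\hat{s}}
\newcommand{\phat}{\hat{p}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\what}{\hat{W}}
\newcommand{\RT}{R^{\top}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Local Stability of the TCP CUBIC Fluid Model under PI Queue Management: a Threshold and a Network Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vardoyan, Hollot and Towsley proved that their fluid model of TCP CUBIC, with a memoryless loss function, is locally asymptotically stable for every delay and capacity. We ask what happens when losses are set by proportional-integral (PI) routers. Using the standard fluid model of a queue, constant feedback delays and loss probabilities that add along a route, we: (1) find the exact threshold between local stability and instability on a single link with arbitrary round-trip times; (2) prove local stability on any network of bottlenecks with a full-rank routing matrix, when all routers use the same gains and the proportional gain exceeds an explicit bound; and (3) show that equality of the integral gains cannot be dropped. If every link carries single-hop traffic and two links have different integral gains, then every sufficiently small positive amount of traffic crossing both, with round-trip time in an explicit interval, makes the fixed point unstable. This holds \emph{for all proportional gains and feedback delays}, and it persists when the integral gains are scaled down together.
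\end{abstract}

\section{Introduction}
CUBIC \cite{cubic} is the default congestion control algorithm in Linux. After a loss, its window follows a cubic curve that flattens out at the size the window had before the loss. Vardoyan, Hollot and Towsley \cite{VHT} gave a fluid model for this behavior and observed that its fixed point lies exactly on the flat part of the curve. To first order, the window does not respond to the network at all. Linearization is therefore inconclusive, but they showed with a Lyapunov--Razumikhin function that the fixed point is locally asymptotically stable for all parameter values.

The loss probability in \cite{VHT} is a function of the current window. Active queue management (AQM) schemes such as PI \cite{HMTG} and PIE \cite{PIE} work differently: they integrate the deviation of the queue from a target. An integrator relies on the sources to push back, and CUBIC pushes back only at third order. This leads to our question: \emph{can integral control hold a source that has no linear response at its fixed point?}

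We find that near the fixed point, the integrator behaves like a mass on a cubic spring. The proportional gain and the delays enter only at the next order, as positive or negative friction. On one link the sign of this friction decides stability. For flows with round-trip time and feedback delay $T$, the threshold is
\begin{align}
\beta+\frac{\phat}{3T}=2\alpha T, \label{eq:intro}
\end{align}
where $\alpha$ and $\beta$ are the integral and proportional gains and $\phat$ is the steady-state loss probability.

On a network there are several coupled masses, and the mass matrix is symmetric only if links that share traffic have the same integral gain. An asymmetry can feed energy into an oscillation at leading order, which friction of higher order cannot remove. For example, take two identical links, each of them stable, and add a small amount of traffic that crosses both with more than twice the local round-trip time. With a large common proportional gain, this network is stable when the integral gains are equal, and unstable for every sufficiently small nonzero difference between them. Nothing of this kind can happen at an exponentially stable fixed point.

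This paper contributes:
\begin{itemize}
\item the stability threshold for one PI link shared by any collection of CUBIC flows (Theorem \ref{thm:one});
\item a stability condition for networks with equal integral gains (Theorem \ref{thm:net});
\item a proof that unequal integral gains destabilize weakly coupled links whenever three explicit lengths form a triangle (Theorem \ref{thm:unst} and Corollary \ref{cor}).
\end{itemize}
All of these are local statements about the fluid model.

Section \ref{sec:back} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:an} reduces it to an ordinary differential equation and proves the stability and instability results. Section \ref{sec:ex} works out three examples, and Section \ref{sec:con} concludes.

\section{Background}
\label{sec:back}
Misra \emph{et al.} \cite{MGT} introduced the fluid model of TCP Reno in a network of AQM routers, and we use their queue equation. Hollot \emph{et al.} \cite{HMTG} designed the PI controller from its linearization. Chait \emph{et al.} \cite{Chait} and Han \emph{et al.} \cite{Han} extended the linear analysis to several congested links. These methods need a source with a nonzero linear response.

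For CUBIC, Poojary and Sharma \cite{PS} approximate steady-state throughputs on general networks. The closest work to ours is \cite{VHT}, which treats one class of flows and has no queue or controller state. Scherrer \emph{et al.} \cite{SPS} use the same CUBIC equations to study competition with BBR on one link that drops packets when its buffer is full. They also apply center manifold theory. We know of no earlier stability analysis of this model with integral control or with several bottlenecks.

Several of our tools come from mechanics. Kozlov and Furta \cite{KF} prove instability of degenerate equilibria by continuing special solutions of a quasi-homogeneous truncation to the full system, and Claim \ref{cl:escape} is an instance of their idea. We find the special solution by the subharmonic Melnikov method \cite[Section 4.6]{GH}. It is classical that small nonconservative positional forces can destabilize an undamped linear system; see Bulatovic and Udwadia \cite{BU}. In congestion control, Tang \emph{et al.} \cite{Tang} showed that a mismatch between congestion signals can produce multiple equilibria. In our setting the fixed point is unique.

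\section{The Model}
\label{sec:model}
There are $L$ links and $N$ classes of flows. The flows in a class share one state, and different classes may have identical parameters. We set $R_{li}=1$ if class $i$ uses link $l$, and $R_{li}=0$ otherwise. We assume that $R$ has rank $L$ and no zero column. Table \ref{tab} lists the remaining terms.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Term & Definition\\\hline
$n_i>0$ & size of class $i$, a real number\\
$W_i,\ x_i$ & window and sending rate of a flow\\
$m_i,\ s_i$ & window before the last loss ($W_{\max}$ in \cite{VHT}), and time since that loss\\
$T_i>0$ & round-trip time when all queues are at their targets\\
$\tau_i\ge0$ & constant feedback delay (physically, $\tau_i=T_i$)\\
$b,\ c>0$ & CUBIC's decrease factor and scaling factor\\
$C_l,\ p_l$ & capacity and loss probability of link $l$\\
$d_l,\ I_l$ & queueing delay minus its positive target, and integrator state\\
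$\alpha_l>0,\ \beta_l\ge0$ & integral and proportional gains
\end{tabular}
\caption{Notation.}
\label{tab}
\end{table}

Let $K(m)=(bm/c)^{1/3}$. The window, sending rate and loss rate of a flow are
\begin{align*}
W_i=m_i+c\,(s_i-K(m_i))^3,\qquad x_i=\frac{W_i}{T_i+(\RT d)_i},\qquad \lambda_i=x_i\,(\RT p)_i .
\end{align*}
The sources follow \cite{VHT}, the queues follow \cite{MGT}, and each link runs a PI controller:
\begin{align}
\label{eq:model}
\begin{split}
\dot m_i&=(W_i-m_i)\,\lambda_i(t-\tau_i),\qquad \dot s_i=1-s_i\,\lambda_i(t-\tau_i),\\
C_l\dot d_l&=\sum_iR_{li}n_ix_i-C_l,\qquad \dot I_l=\alpha_ld_l,\qquad p_l=I_l+\beta_ld_l .
\end{split}
\end{align}
Variables without an argument are evaluated at time $t$. This is a retarded functional differential equation (RFDE). It makes the usual simplifications: loss probabilities add along a route, and traffic is neither thinned nor delayed on its way to a link.

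The gains act on queueing delay, as in PIE. A gain that acts on queue length must be multiplied by $C_l$ to fit this convention, so identical queue-length controllers on links of different capacity have different $\alpha_l$.

\section{Analysis of CUBIC with PI Routers}
\label{sec:an}
We first locate the fixed point and expand the system on its center manifold. For equal integral gains the expansion has an energy function, from which we build Lyapunov functions for networks and for a single link. For unequal gains we construct a solution that spirals away from the fixed point.

\subsection{Fixed Point Analysis}
Hats denote fixed-point values. Let $\pi=\RT\phat$ and $X_i=n_i\xhat_i$. At a fixed point, $d=0$, $\hat m_i=\what_i$, $\shat_i=K(\what_i)$ and $\shat_i\xhat_i\pi_i=1$. Hence
\begin{align}
\xhat_i=\Big(\frac{c}{bT_i\pi_i^3}\Big)^{1/4},\qquad \sum_iR_{li}X_i=C_l. \label{eq:fp}
\end{align}
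Two solutions satisfy $(\pi-\pi')^\top(X-X')=0$. Since $X_i$ is strictly decreasing in $\pi_i$ and $R$ has rank $L$, they coincide.

Throughout, we assume that the fixed point exists with $\phat_l>0$ and $\pi_i<1$. Thus every link is a bottleneck, and the constraints on queues and probabilities are inactive nearby. The fixed point does not depend on the gains or on the $\tau_i$, and neither do the constants
\begin{align*}
a_i=\frac{X_i}{T_i},\qquad w_i=\frac{n_ic\,\shat_i^2}{T_i\pi_i^3}=\frac{b\,n_i\xhat_i^2}{\pi_i^2},\qquad \kappa_i=\frac{4\pi_i}{3X_i},\qquad \gamma_i=\frac{\pi_i}{T_i}.
\end{align*}
Written without an index, $a,w,\kappa,\gamma,\tau,\shat,\alpha,\beta$ and $C$ denote diagonal matrices. We also use the positive definite matrices
\begin{align*}
A=Ra\RT,\qquad Q=A^{-1}.
\end{align*}

\subsection{Change of Variables}
Define
\begin{align*}
\eta_i=\frac{n_i(m_i-\what_i)}{T_i},\qquad P=I-\phat,\qquad z=R\eta,\qquad r=\RT P,\qquad v=r+\kappa\eta .
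\end{align*}
The linearization of \eqref{eq:model} is
\begin{align*}
\dot\eta=0,\qquad C\dot d=z-Ad,\qquad \dot P=\alpha d,\qquad \delta\dot s_i=-\delta s_i/\shat_i-\shat_i\,\delta\lambda_i(t-\tau_i),
\end{align*}
where $\delta\lambda_i$ depends on $\eta$, $d$ and $P$ but not on $\delta s$. This system is triangular. Its characteristic roots are $0$, with multiplicity $N+L$, the numbers $-1/\shat_i$, and the eigenvalues of $-C^{-1}A$, which are negative. The following standard result therefore applies.

\begin{theorem}[Center manifold and reduction; {\cite[Chapter IX]{DGLW}, \cite[Proposition 2.1 and Theorem 3.1]{Stumpf}}]
\label{thm:cm}
Suppose that a fixed point of a smooth autonomous RFDE has characteristic roots on the imaginary axis and none to its right. Then there is a locally invariant manifold $\M$ of any prescribed finite smoothness, tangent to the center subspace, on which the RFDE reduces to an ordinary differential equation. If the fixed point is asymptotically stable or unstable on $\M$, then it is so for the RFDE. In the stable case, every solution that starts nearby approaches a solution on $\M$ exponentially fast.
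\end{theorem}

Our center subspace consists of the polynomial solutions of the linearization. Such a solution has $d=Qz$ and is determined by $\eta(0)$ and $P(0)$. Hence $(\eta,P)$ are coordinates on $\M$, and all other variables are smooth functions of them. From now on we work on $\M$ near the origin. ``Smooth'' means as many times differentiable as needed, and $k,k_1,k_2$ denote positive constants.

Let $\zeta$ be the orthogonal projection of $\eta$ onto $\ker R$, so that $(\zeta,P,z)$ are also coordinates. We measure size by
\begin{align*}
\rho=\big(|\zeta|^4+|P|^4+|z|^2\big)^{1/4},
\end{align*}
and write $O_j$ for $O(\rho^j)$. If $v=0$ and $z=0$, then $0=\eta^\top v=\eta^\top\kappa\eta$, so $\eta=0$ and then $P=0$. The linear map $(\eta,P)\mapsto(v,z)$ is thus invertible, and near the origin
\begin{align}
|P|\le k(|v|+|z|),\qquad \rho^4\asymp|v|^4+|z|^2. \label{eq:norm}
\end{align}

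\begin{claim}
\label{cl:order}
We have $\dot\eta=O_3$ and $d,\dot P=O_2$. If $g$ is smooth and $g=O_j$ with $j\ge1$, then $\dot g=O_{j+1}$ and $g(t-\tau_i)=g-\tau_i\dot g+O_{j+2}$.
\end{claim}
\begin{proof}
The quantity $y_i=s_i-K(m_i)$ vanishes at the origin, so it is $O_1$. Since $\dot\eta_i$ contains the factor $y_i^3$, it is $O_3$. By tangency, $d$ equals $Qz$ up to quadratic terms, so $d$ and $\dot P=\alpha d$ are $O_2$.

Give $\zeta$ and $P$ weight one and $z$ weight two. A smooth $g$ is $O_j$ exactly when its Taylor expansion has no monomial of weight below $j$. Its partial derivatives are then $O_{j-1}$ in $\zeta$ and $P$, and $O_{j-2}$ in $z$. The chain rule gives $\dot g=O_{j+1}$, and likewise $\ddot g=O_{j+2}$. Taking $g=\rho^4$ shows that $\rho$ changes by a bounded factor over one delay. Taylor's formula in $t$ gives the last statement.
\end{proof}

\subsection{The Expanded System}
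Define the vector $f$ and the matrices $D$, $G$ and $Q_\eta$ by
\begin{gather*}
f_i=w_iv_i^3,\qquad D=\diag(3w_iv_i^2),\qquad G=\RT\beta-\gamma\RT-(\tau+\shat)\RT\alpha,\\
Q_\eta=\Big(R\diag\Big(\frac{X_i+\eta_i}{T_i}\Big)\RT\Big)^{-1}=Q+O_1 .
\end{gather*}

\begin{claim}
\label{cl:exp}
There are smooth functions $F_i=F_i(\eta_i,r_i)$ of two variables, equal to $f_i$ up to terms of degree four and higher, such that
\begin{align}
\dot\eta&=-F-DGQz+O_5, \label{eq:eta}\\
\dot P&=\alpha\big[Q_\eta z+Q(CQR-R\shat)f\big]+O_4. \label{eq:P}
\end{align}
\end{claim}
\begin{proof}
Let $\sigma_i=1/\lambda_i$. The equation for $s_i$ reads $s_i=(1-\dot s_i)\,\sigma_i(t-\tau_i)$. Both $s_i$ and $\sigma_i$ equal $\shat_i+O_1$. By Claim \ref{cl:order}, we obtain first $s_i-\sigma_i=O_2$, then $\dot s_i=\dot\sigma_i+O_3$, and finally
\begin{align*}
s_i=\sigma_i-(\tau_i+\shat_i)\dot\sigma_i+O_3 .
\end{align*}
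Since $W_i=m_i+O_3$ and $d=O_2$, the definition of $\lambda_i$ gives
\begin{align*}
\sigma_i=\frac{T_i}{m_i(\pi_i+r_i)}+\frac{\shat_i}{\pi_i}\big(\gamma\RT d-\RT\beta d\big)_i+O_3,\qquad
\dot\sigma_i=-\frac{\shat_i}{\pi_i}(\RT\alpha d)_i+O_3 .
\end{align*}
Therefore
\begin{align*}
y_i=Y_i-\frac{\shat_i}{\pi_i}(Gd)_i+O_3,\qquad\text{where } Y_i=\frac{T_i}{m_i(\pi_i+r_i)}-K(m_i).
\end{align*}
As $m_i=\what_i(1+\eta_i/X_i)$, the function $Y_i$ depends only on $(\eta_i,r_i)$, and its linear part is $-\shat_iv_i/\pi_i$. Set $F_i=-n_ic\,Y_i^3m_i(\pi_i+r_i)/T_i^2$, whose cubic part is $w_iv_i^3$. From $\dot\eta_i=(n_ic/T_i)\,y_i^3\lambda_i(t-\tau_i)$ and $\lambda_i(t-\tau_i)=m_i(\pi_i+r_i)/T_i+O_2$ we get
\begin{align}
\dot\eta=-F-DGd+O_5=-f+O_4. \label{eq:eta0}
\end{align}

Next, let $h_i=n_i(W_i-m_i)/T_i=\dot\eta_i/\lambda_i(t-\tau_i)$, so that $h=-\shat f+O_4$. Then
\begin{align*}
n_ix_i=\frac{X_i+\eta_i+h_i}{1+(\RT d)_i/T_i}=X_i+\eta_i-\shat_if_i-\frac{X_i+\eta_i}{T_i}(\RT d)_i+O_4,
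\end{align*}
and the queue equation becomes
\begin{align*}
Q_\eta^{-1}d=z-R\shat f-C\dot d+O_4 .
\end{align*}
Since $\dot d=O_3$, this gives $d=Qz+O_3$, which turns \eqref{eq:eta0} into \eqref{eq:eta}. Differentiating gives $\dot d=-QRf+O_4$. Substituting this into the last display proves \eqref{eq:P}.
\end{proof}

\subsection{Stability Analysis for Equal Integral Gains}
In this subsection all links have the same integral gain, and $\alpha$ is a scalar. Consider the energy
\begin{align*}
E=\frac{\alpha}{2}z^\top Q_\eta z+\sum_i\int_{-\kappa_i\eta_i}^{r_i}F_i(\eta_i,r')\,dr'+f^\top GQz .
\end{align*}
The $i$th integral equals $w_iv_i^4/4$ up to terms of degree five and higher. By \eqref{eq:norm},
\begin{align}
E=\frac{\alpha}{2}z^\top Qz+\frac14\sum_iw_iv_i^4+O_5\asymp\rho^4. \label{eq:E}
\end{align}
The friction is the following quadratic form on $\mathbb{R}^N$:
\begin{align}
\B(f)=f^\top\kappa f-f^\top(\gamma+\alpha\tau)\RT q+q^\top(A\beta-\alpha C)q,\qquad q=QRf. \label{eq:B}
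\end{align}

\begin{claim}
\label{cl:E}
$\dot E=-\B(f)+O_7$.
\end{claim}
\begin{proof}
We have $\dot Q_\eta=O_3$ and $\dot f=D\dot v=\alpha D\RT Qz+O_5$. The partial derivative of the $i$th integral with respect to $\eta_i$ is $\kappa_if_i+O_4$. By Claim \ref{cl:exp}, the derivatives of the three terms of $E$ are, up to $O_7$,
\begin{align*}
&-\alpha z^\top Q_\eta RF-\alpha z^\top QRDGQz,\\
&\alpha F^\top\RT Q_\eta z+\alpha q^\top Cq-\alpha q^\top R\shat f-f^\top\kappa f,\\
&\alpha z^\top QRDGQz-f^\top Gq .
\end{align*}
The terms containing $z$ cancel, because $Q_\eta$ is symmetric. Since $Rf=Aq$,
\begin{align*}
f^\top Gq=q^\top A\beta q-f^\top(\gamma+\alpha\tau)\RT q-\alpha f^\top\shat\RT q .
\end{align*}
The terms containing $\shat$ cancel as well, and $-\B(f)$ remains.
\end{proof}

The second cancellation removes the time between losses, which is often several seconds, as a lag in the stability condition.

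The leading part of $\dot E$ vanishes when $v=0$, even if $z\neq0$. We correct this in the usual way, with a small cross term. The function $J=|z|\,z^\top P$ is continuously differentiable and is $O_5$. By \eqref{eq:norm} and \eqref{eq:eta0}, $|P||\dot z|\le k|v|^4+O_5$. Young's inequality then gives
\begin{align}
\dot J\ge\alpha|z|\,z^\top Qz-2|z||P||\dot z|+O_7\ge k_1|z|^3-k_2|v|^6+O_7. \label{eq:J}
\end{align}

\begin{theorem}
\label{thm:net}
Suppose that all integral gains equal $\alpha$. If $\B$ is positive definite, then the fixed point is locally asymptotically stable. In particular, this holds if all links have the same proportional gain $\beta$ and, for some real $\theta$,
\begin{align}
\beta>\alpha T_Q+\theta+\max_i\frac{3(\gamma_i+\alpha\tau_i-\theta)^2}{16\gamma_i}, \label{eq:beta}
\end{align}
where $T_Q$ is the largest eigenvalue of $QC$.
\end{theorem}
\begin{proof}
Let $V=E-\delta J$, so that $V\asymp\rho^4$. If $\B$ is positive definite, then $\B(f)\ge k|v|^6$. For small $\delta>0$, Claim \ref{cl:E} and \eqref{eq:J} give $\dot V\le-k\rho^6$ near the origin, with a new constant $k$. Lyapunov's theorem and Theorem \ref{thm:cm} prove the first statement.

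For the second, write $f_i=a_i\phi_i$ and $e=\RT q$. Then $q^\top Aq=\sum a_ie_i^2=\sum a_i\phi_ie_i$. Also $q^\top Cq\le T_Q\,q^\top Aq$ and $\kappa_ia_i=4\gamma_i/3$. Hence
\begin{align*}
\B(f)\ge\sum_ia_i\Big[\frac43\gamma_i\phi_i^2-(\gamma_i+\alpha\tau_i-\theta)\phi_ie_i+(\beta-\alpha T_Q-\theta)e_i^2\Big].
\end{align*}
Under \eqref{eq:beta}, each bracket is a positive definite form in $(\phi_i,e_i)$.
\end{proof}

\subsubsection*{A Single Link}
On one link, $\B$ need not be positive in every direction. Differences between the $v_i$ decay by themselves, and only the direction in which all $v_i$ are equal matters.

\begin{theorem}
\label{thm:one}
Let $L=1$. Put $M_j=\sum_in_iT_i^{-j/4}$, $\omega_i=n_iT_i^{-1/2}/M_2$, and
\begin{align*}
\Sigma=\beta-\alpha\Big(\sum_i\omega_i\tau_i+\frac{M_1}{M_5}\Big)+\phat\,\Big(\frac{4M_3M_5}{3M_2^2}-\frac{M_6}{M_2}\Big).
\end{align*}
The fixed point is locally asymptotically stable if $\Sigma>0$ and unstable if $\Sigma<0$.
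\end{theorem}
\begin{proof}
By \eqref{eq:fp}, $\xhat_i=x_0T_i^{-1/4}$ for a constant $x_0$. Hence $\omega_i=w_i/\sum_jw_j$, and
\begin{align*}
C=x_0M_1,\qquad A=x_0M_5,\qquad \sum_i\kappa_i\omega_i^2=\frac{4\phat M_3}{3x_0M_2^2},\qquad \sum_i\gamma_i\omega_i=\frac{\phat M_6}{M_2}.
\end{align*}
Substituting into \eqref{eq:B}, with $q=1/A$, gives $\B(\omega)=\Sigma/A$.

To measure the differences between classes, let
\begin{align*}
\psi_i=\kappa_i(\eta_i-\omega_iz),\qquad S=\frac12\sum_i\frac{\psi_i^2}{\kappa_i}.
\end{align*}
Then $v_i=P+\psi_i+O_2$ and $\sum\psi_i/\kappa_i=0$. It follows that $S=S_0(v)+O_3$, where $S_0$ is the quadratic form
\begin{align*}
S_0(v)=\min_{\xi\in\mathbb{R}}\ \frac12\sum_i\frac{(v_i-\xi)^2}{\kappa_i}.
\end{align*}
Let $\bar\psi=\sum\omega_i\psi_i$ and $\bar v=\sum\omega_iv_i$. Since $\dot z=\sum\dot\eta_i$ and $\sum w_i(v_i-\bar v)=0$, equation \eqref{eq:eta0} gives
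\begin{align*}
\dot S=\sum_i(\psi_i-\bar\psi)\dot\eta_i=-S_1(v)+O_5,\qquad S_1(v)=\sum_iw_i(v_i-\bar v)(v_i^3-\bar v^3).
\end{align*}
Thus the derivative of $S^2$ is $-2S_0S_1+O_7$. The product $S_0S_1$ is homogeneous of degree six in $v$. It is positive unless all $v_i$ are equal, in which case it is zero and $f$ is a multiple of $\omega$.

Let $\pm$ be the sign of $\Sigma$. On the unit sphere, $\pm\B(f)$ is positive wherever $S_0S_1$ vanishes. By compactness and homogeneity, there is a $\Lambda>0$ such that
\begin{align*}
\pm\B(f)+2\Lambda S_0(v)S_1(v)\ge k|v|^6\qquad\text{for all }v .
\end{align*}
Set $V=\pm E+\Lambda S^2-\delta J$. For small $\delta>0$, Claim \ref{cl:E} and \eqref{eq:J} again give $\dot V\le-k\rho^6$ near the origin.

If $\Sigma>0$, then $V\asymp\rho^4$ and the origin is asymptotically stable. If $\Sigma<0$, then $V=-E<0$ at all points with $\eta=0$ and small $P\ne0$, so the origin is unstable by Lyapunov's instability theorem. Theorem \ref{thm:cm} transfers both conclusions to \eqref{eq:model}.
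\end{proof}

\subsubsection*{Convergence}
In the stable cases of Theorems \ref{thm:net} and \ref{thm:one}, we have $\dot V\le-kV^{3/2}$. Hence $V^{-1/2}$ grows at least linearly, and $\rho=O(t^{-1/2})$. By Claim \ref{cl:order} and the last part of Theorem \ref{thm:cm}, every solution that starts near the fixed point satisfies
\begin{align}
|W-\what|+|s-\shat|+|p-\phat|=O(t^{-1/2}),\qquad |d|=O(t^{-1}). \label{eq:rate}
\end{align}

\subsection{Instability for Unequal Integral Gains}
We now allow $\alpha$ to be any positive diagonal matrix. By Claim \ref{cl:exp},
\begin{align}
\dot\zeta=O_3,\qquad \dot P=\alpha Qz+O_3,\qquad \dot z=-Rw(\RT P+\kappa\zeta)^3+O_4, \label{eq:lead}
\end{align}
where the cube is taken entrywise. Dropping the remainders and setting $\zeta=0$ leaves
\begin{align}
A\alpha^{-1}\ddot P=-\nabla U(P),\qquad U(P)=\frac14\sum_iw_i(\RT P)_i^4. \label{eq:core}
\end{align}
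This equation contains neither $\beta$ nor $\tau$, and a common factor in the $\alpha_l$ only rescales its time. Its mass matrix $A\alpha^{-1}$ is symmetric exactly when any two links that share a class have the same integral gain.

\begin{definition}
A nonzero solution of \eqref{eq:core} is a \emph{spiral with ratio} $\mu>0$ if, for some $t_1>0$,
\begin{align*}
P(t_1)=-\mu P(0),\qquad \dot P(t_1)=-\mu^2\dot P(0).
\end{align*}
\end{definition}

We use the unstable manifold theorem in the following form \cite[Chapter 5]{Shub}. A fixed point of a smooth local diffeomorphism, hyperbolic or not, lies on a smooth manifold whose points converge to it under backward iteration and whose tangent space is the sum of the generalized eigenspaces for the eigenvalues of modulus greater than one.

\begin{claim}
\label{cl:escape}
If \eqref{eq:core} has a spiral with ratio $\mu\ne1$, then the fixed point of \eqref{eq:model} is unstable. This holds for all $\beta_l$ and $\tau_i$, and after multiplying all $\alpha_l$ by any common positive factor.
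\end{claim}
\begin{proof}
Rescaling time preserves spirals and their ratios, so it suffices to prove the first statement. Replacing $P(t)$ by $P(t_1-t)$ if necessary, we may assume that $\mu>1$. The function $-\mu P(\mu t)$ also solves \eqref{eq:core}, so it equals $P(t_1+t)$. After a second half turn, $(P,\dot P)$ has therefore become $(\mu^2P(0),\mu^4\dot P(0))$.

Write $(\zeta,P,z)=(\rho\zeta',\rho P',\rho^2z')$, where $\xi=(\zeta',P',z')$ lies on the smooth compact hypersurface $\{\rho=1\}$. Introduce a new time by $dt'=\rho\,dt$. A smooth function that is $O_j$ becomes $\rho^j$ times a smooth function of $(\rho,\xi)$. Hence \eqref{eq:lead} takes the form
\begin{align*}
\frac{d\rho}{dt'}=\rho\,g_0(\rho,\xi),\qquad \frac{d\xi}{dt'}=g_1(\rho,\xi),
\end{align*}
with $g_0$ and $g_1$ smooth for small $\rho$ of either sign. Dropping the remainders in \eqref{eq:lead} amounts to replacing them by $g_0(0,\xi)$ and $g_1(0,\xi)$.

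A full turn of the spiral thus gives a solution of $d\xi/dt'=g_1(0,\xi)$ that returns to its starting point $\xi_0$ at some time $t_1'>0$, with $\int_0^{t_1'}g_0(0,\xi)\,dt'=\ln\mu^2$. Let $\Phi$ be the time-$t_1'$ map of the system with remainders. It fixes $(0,\xi_0)$, and at that point the covector $d\rho$ is a left eigenvector of the derivative of $\Phi$, with eigenvalue $\mu^2>1$.

This covector annihilates the generalized eigenspaces of all other eigenvalues. It therefore cannot vanish on the tangent space of the unstable manifold, and that manifold contains a point with $\rho>0$. Along the backward orbit of this point, $\rho$ stays positive and tends to zero. So one fixed nonzero state is reached from states arbitrarily close to the origin, which is unstable.
\end{proof}

It remains to find a spiral. Call a class \emph{local} if it uses one link, and a \emph{through} class otherwise. Suppose that every link has a local class. Keep the capacities fixed and multiply the size of every through class by $\varepsilon$. At $\varepsilon=0$ the equations \eqref{eq:fp} for the $\phat_l$ decouple, and we make our standing assumption on the fixed point there. By the implicit function theorem, the fixed point depends smoothly on small $\varepsilon$.

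Evaluate $a_i$ and $w_i$ using the unscaled sizes $n_i$ and the fixed point at $\varepsilon=0$. Let $\bar a_l$ and $\bar w_l$ be their sums over the local classes of link $l$. Let $\bar a_*$ and $\bar w_*$ be their sums over the classes that use both link 1 and link 2. Define
\begin{align*}
\ell_l=\Big(\frac{\bar a_l}{\alpha_l\bar w_l}\Big)^{1/2},\qquad \bar\En_l=\frac{\bar w_l\ell_l^4}{4},\qquad
\ell_*=\Big(\frac{\bar a_*}{\bar w_*}\cdot\frac{\bar\En_1/\alpha_1+\bar\En_2/\alpha_2}{\bar\En_1+\bar\En_2}\Big)^{1/2}.
\end{align*}
The numbers $\ell_1$ and $\ell_2$ are amplitudes at which the two uncoupled links oscillate with the same period.

\begin{theorem}
\label{thm:unst}
Suppose that every link has a local class, that some class uses both links 1 and 2, that $\alpha_1\ne\alpha_2$, and that
\begin{align}
|\ell_1-\ell_2|<\ell_*<\ell_1+\ell_2. \label{eq:tri}
\end{align}
Then there is an $\varepsilon_0>0$ such that the fixed point is unstable for $0<\varepsilon<\varepsilon_0$. The same $\varepsilon_0$ works for all proportional gains, all feedback delays and all common positive multiples of the integral gains.
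\end{theorem}

If a single class uses both links and its round-trip time is $T_*$, then $\ell_*$ is proportional to $T_*^{-3/8}$. For any two links, \eqref{eq:tri} therefore holds on a nonempty open interval of values of $T_*$.

\begin{proof}
Let $u$ solve $\ddot u=-u^3$ with $u(0)=1$ and $\dot u(0)=0$, and let $2H$ be its period. Then $u$ is even, $u(t+H)=-u(t)$, and $\dot u<0$ on $(0,H)$. At $\varepsilon=0$, equation \eqref{eq:core} splits into the equations $\ddot P_l=-P_l^3/\ell_l^2$, which conserve
\begin{align*}
\En_l=\frac{\bar a_l}{2\alpha_l}\dot P_l^2+\frac{\bar w_l}{4}P_l^4 .
\end{align*}

\emph{Step 1: a return map.} Start \eqref{eq:core} from
\begin{align*}
(P_1,\dot P_1)=\big(\ell_1\nu u(\varphi),\ \ell_1\nu^2\dot u(\varphi)\big),\qquad (P_2,\dot P_2)=(\ell_2,0),\qquad (P_l,\dot P_l)_{l\ge3}=\xi,
\end{align*}
with $\nu$ near 1, $\varphi\in[0,H]$ and $\xi$ near 0. The pair $(\nu,\varphi)$ is a smooth local coordinate system, because $u^4+2\dot u^2=1$. Let $t_1$ be the simple zero of $\dot P_2$ near $H$, and put $\mu=-P_2(t_1)/\ell_2$. The state $(-P(t_1)/\mu,\,-\dot P(t_1)/\mu^2)$ has the same form as the initial one, with new coordinates $(\nu',\varphi',\xi')$. Fixed points of this smooth map give spirals.

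At $\varepsilon=0$ we have $t_1=H$, $\mu=1$, $\nu'=\nu$ and $\varphi'=\varphi+(\nu-1)H$. The map $\xi\mapsto\xi'$ fixes 0, and its derivative there has the single eigenvalue $-1$, since the linearized equations are $\ddot P_l=0$. By the implicit function theorem, the equations $\varphi'=\varphi$ and $\xi'=\xi$ have a solution $\nu=1+O(\varepsilon)$, $\xi=O(\varepsilon)$, smooth in $(\varphi,\varepsilon)$. Along this solution,
\begin{align}
P_1=\ell_1u(t+\varphi),\qquad P_2=\ell_2u(t),\qquad P_l=0\quad(l\ge3),\qquad t_1=H, \label{eq:unp}
\end{align}
up to errors that are $O(\varepsilon)$ with two time derivatives, uniformly in $\varphi$. The remaining equation $\nu'=\nu$ says that $\En_1/\En_2$ has the same value at times $0$ and $t_1$.

\emph{Step 2: exchange of energy.} Define
\begin{align*}
\Gamma(\varphi)=\int_0^Hu(t)^3u(t+\varphi)\,dt,\qquad \Delta(\varphi)=\frac32\int_0^Hu(t)^2u(t+\varphi)^2\,dt .
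\end{align*}
Both functions are even, $\Gamma(\varphi+H)=-\Gamma(\varphi)$, and $\Delta(\varphi+H)=\Delta(\varphi)$. Along the solution from Step 1, the first row of \eqref{eq:core} is
\begin{align*}
\frac{\bar a_1}{\alpha_1}\ddot P_1+\bar w_1P_1^3=-\varepsilon\Big[\bar w_*(P_1+P_2)^3+\frac{\bar a_*}{\alpha_2}\ddot P_2+c_1\ddot P_1+c_2P_1^3\Big]+O(\varepsilon^2).
\end{align*}
The constants $c_1$ and $c_2$ collect the remaining first-order contributions of the through classes and of the shift in the fixed point. The second row has the same form with the indices exchanged.

Multiply each row by its $\dot P_l$ and integrate. On the right we may use \eqref{eq:unp}, for which the terms with $c_1$ and $c_2$ integrate to zero and
\begin{align*}
\int_0^H\ddot P_1\dot P_2\,dt&=-\int_0^H\ddot P_2\dot P_1\,dt=\ell_1\ell_2\Gamma',\\
\int_0^H(P_1+P_2)^3\dot P_1\,dt&=-\int_0^H(P_1+P_2)^3\dot P_2\,dt=\Pi,
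\end{align*}
where
\begin{align*}
\Pi=\frac{d}{d\varphi}\int_0^H\frac{(P_1+P_2)^4}{4}\,dt=\ell_1\ell_2(\ell_1^2+\ell_2^2)\Gamma'+\ell_1^2\ell_2^2\Delta'.
\end{align*}
Writing $[\,\cdot\,]$ for the increment from $0$ to $t_1$, we obtain
\begin{align}
\label{eq:inc}
\begin{split}
[\En_1]&=-\varepsilon\big(\bar w_*\Pi-\bar a_*\ell_1\ell_2\Gamma'/\alpha_2\big)+O(\varepsilon^2),\\
[\En_2]&=\phantom{-}\varepsilon\big(\bar w_*\Pi-\bar a_*\ell_1\ell_2\Gamma'/\alpha_1\big)+O(\varepsilon^2).
\end{split}
\end{align}
Since $\En_l=\bar\En_l+O(\varepsilon)$ for $l=1,2$, the definition of $\ell_*$ gives
\begin{align}
\Big[\ln\frac{\En_1}{\En_2}\Big]=-\varepsilon\,\bar w_*\ell_1^2\ell_2^2\Big(\frac1{\bar\En_1}+\frac1{\bar\En_2}\Big)\Psi'(\varphi)+O(\varepsilon^2), \label{eq:mel}
\end{align}
where
\begin{align*}
\Psi=\Delta+\chi\Gamma,\qquad \chi=\frac{\ell_1^2+\ell_2^2-\ell_*^2}{\ell_1\ell_2}.
\end{align*}

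\emph{Step 3: a spiral exists.} Condition \eqref{eq:tri} is equivalent to $|\chi|<2$. Integration by parts gives
\begin{align*}
\Gamma''(0)=-3\int_0^Hu^2\dot u^2\,dt<0,\qquad \Delta''(0)=-6\int_0^Hu^2\dot u^2\,dt=2\Gamma''(0).
\end{align*}
By the symmetries of $\Gamma$ and $\Delta$, we have $\Psi'(0)=\Psi'(H)=0$ and
\begin{align*}
\Psi''(0)=(2+\chi)\Gamma''(0)<0,\qquad \Psi''(H)=(2-\chi)\Gamma''(0)<0.
\end{align*}
Hence there are $0<\varphi_-<\varphi_+<H$ with $\Psi'(\varphi_-)<0<\Psi'(\varphi_+)$. For small $\varepsilon>0$, the left side of \eqref{eq:mel} changes sign on $[\varphi_-,\varphi_+]$. A zero of it is a fixed point of the return map, and so gives a spiral.

\emph{Step 4: its ratio is not one.} For $0<\varphi<H$,
\begin{align*}
\Gamma'(\varphi)=\frac12\int_{-H}^Hu(t-\varphi)^3\dot u(t)\,dt=\frac12\int_0^H\dot u(t)\big(u(t-\varphi)^3-u(t+\varphi)^3\big)\,dt<0.
\end{align*}
Indeed, for $0<t<H$ we have $|t-\varphi|<\min(t+\varphi,\,2H-t-\varphi)$, so $u(t-\varphi)>u(t+\varphi)$. Thus $\Gamma'$ is bounded away from zero on $[\varphi_-,\varphi_+]$. Adding the two equations in \eqref{eq:inc}, we find that along the spiral
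\begin{align*}
(\mu^4-1)\big(\En_1(0)+\En_2(0)\big)=\varepsilon\,\bar a_*\ell_1\ell_2\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)\Gamma'(\varphi)+O(\varepsilon^2).
\end{align*}
The right side is nonzero for small $\varepsilon>0$, and Claim \ref{cl:escape} completes the proof.
\end{proof}

For two links, the result is uniform as the gains approach each other.

\begin{corollary}
\label{cor}
Let $L=2$, with local classes on both links and at least one through class. Suppose that \eqref{eq:tri} holds when $\alpha_1=\alpha_2$. Then there are $\varepsilon_0,\delta_0>0$ such that the fixed point is unstable, for all proportional gains and feedback delays, whenever $0<\varepsilon<\varepsilon_0$ and $0<|\alpha_1/\alpha_2-1|<\delta_0$.
\end{corollary}
\begin{proof}
Normalize $\alpha_2=1$. Steps 1--3 do not use $\alpha_1\ne\alpha_2$, and they hold uniformly for $\alpha_1$ near 1, with fixed $\varphi_\pm$. Suppose that the resulting spiral has $\mu=1$. Multiply \eqref{eq:core} by $\dot P^\top$ and integrate over $[0,t_1]$. The function $U$ and all products $\dot P_l\dot P_{l'}$ return to their initial values, so
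\begin{align*}
A_{12}\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)\int_0^{t_1}\ddot P_2\dot P_1\,dt=0.
\end{align*}
Here $A_{12}>0$. The integral equals $-\ell_1\ell_2\Gamma'(\varphi)+O(\varepsilon)$, which is positive for small $\varepsilon$, uniformly in $\alpha_1$. Hence $\mu=1$ forces $\alpha_1=\alpha_2$. Otherwise Claim \ref{cl:escape} applies.
\end{proof}

\subsection*{Summary}
Let $R$ have rank $L$, and let \eqref{eq:model} have a fixed point with $\phat_l>0$ and $\pi_i<1$. We have shown the following.
\begin{description}
\item[(a)] On one link, the fixed point is locally asymptotically stable if $\Sigma>0$ and unstable if $\Sigma<0$.
\item[(b)] With equal integral gains, it is locally asymptotically stable if $\B$ is positive definite, and in particular if a common proportional gain satisfies \eqref{eq:beta}.
\item[(c)] In these stable cases, nearby solutions converge at the rates \eqref{eq:rate}.
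\item[(d)] Suppose that every link has local traffic, and that two links share traffic, have different integral gains and satisfy \eqref{eq:tri}. Then the fixed point is unstable for every sufficiently small positive amount of through traffic, whatever the proportional gains and feedback delays.
\end{description}

\section{Examples}
\label{sec:ex}
\emph{One link with equal round-trip times.} If $T_i=\tau_i=T$ for all $i$, then $\Sigma=\beta-2\alpha T+\phat/(3T)$, which gives \eqref{eq:intro}. Here $T_Q=T$, and \eqref{eq:beta} with $\theta=\alpha T-5\phat/(3T)$ is the same as $\Sigma>0$. The network condition is thus sharp in this case.

The default PIE coefficients \cite{PIE} are $0.125$ and $1.25$, with an update every 15 ms, and correspond to $\beta/\alpha=150$ ms. With this ratio, the model is locally stable for $T\le75$ ms, regardless of the capacity and the number of flows. For larger $T$ it is unstable once $\phat/\alpha$ is small enough.

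\medskip
\emph{Two identical links.} Let the links have equal capacities and equal local classes with round-trip time $T$. Let one through class have round-trip time $T_*$. For every class, $a_i/w_i=\pi_i^2/(b\what_i)$, and $\what_i$ is proportional to $(T_i/\pi_i)^{3/4}$. The through class sees twice the local loss probability. At $\alpha_1=\alpha_2$ we therefore have $\ell_1=\ell_2$ and $\ell_*/\ell_1=2(2T/T_*)^{3/8}$, so \eqref{eq:tri} becomes
\begin{align*}
T_*>2T .
\end{align*}
Fix such a $T_*$, a small $\varepsilon>0$ and a gain $\alpha_2$. Choose a common $\beta$ that satisfies \eqref{eq:beta} with $\alpha=\alpha_2$. By Theorem \ref{thm:net} and Corollary \ref{cor}, for $\alpha_1$ in a neighborhood of $\alpha_2$, the fixed point is stable \emph{if and only if} $\alpha_1=\alpha_2$.

\medskip
\emph{A spiral in closed form.} Instability is not confined to weak coupling. Take two links with any $\alpha_1\ne\alpha_2$, local classes 1 and 2, and a through class 3, such that
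\begin{align*}
w_1=w_2=w_3,\qquad a_1:a_2:a_3=\alpha_1^2:\alpha_2^2:\alpha_1\alpha_2 .
\end{align*}
Such a network exists. Fix $\phat$, set each ratio $w_i/a_i$ by choosing $T_i$, set $w_i$ by choosing $n_i$, and define the capacities by \eqref{eq:fp}.

Let $j=e^{\mathrm{i}\pi/3}$ and $Z=P_1+jP_2$. Then $P_1^4+P_2^4+(P_1+P_2)^4=2|Z|^4$, and \eqref{eq:core} reads
\begin{align*}
\begin{bmatrix}\alpha_1+\alpha_2&\alpha_1\\ \alpha_2&\alpha_1+\alpha_2\end{bmatrix}\ddot P=-k|Z|^2\begin{bmatrix}2&1\\1&2\end{bmatrix}P
\end{align*}
for some $k>0$. Adding $j^2=j-1$ times the second row to the first gives the equivalent equation
\begin{align*}
\ddot Z=-\Upsilon|Z|^2Z,\qquad \Upsilon=\frac{k(1+j)}{\alpha_1+j\alpha_2}\notin\mathbb{R}.
\end{align*}
For real $\Omega$ and $Z_0\neq0$, the function $Z=Z_0(1+t)^{-1+\mathrm{i}\Omega}$ is a solution exactly when $\Omega^2-2+3\mathrm{i}\Omega=\Upsilon|Z_0|^2$. The left side traces a parabola that meets every non-real ray from the origin, so there is a solution with $\Omega\ne0$. It is a spiral with ratio $e^{-\pi/|\Omega|}$. By Claim \ref{cl:escape}, this network is unstable for all proportional gains and feedback delays.

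\section{Conclusion}
\label{sec:con}
In the fluid model, a single PI router holds CUBIC at its fixed point when one explicit quantity is positive, and fails to do so when that quantity is negative. A network of routers with identical gains is also locally stable if the proportional gain is large enough. However, this stability rests on a symmetry, and on some networks every small difference between the integral gains destroys it.

We have not settled the boundary case $\Sigma=0$, networks of several links with equal integral gains for which $\B$ is not positive definite, or general networks with unequal gains. Nor have we estimated the basins of attraction or the size of the oscillations that follow instability, which may be small when the mismatch is small. Whether these effects are visible at the packet level is a separate question.

\end{document}
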